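# STABLE COINCIDENCE PATTERNS IN $l_p$ NORM LOCATION PROBLEMS: A COMPLETE DESCRIPTION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Second-order methods for the minisum multifacility location problem must identify which interacting facilities coincide at the solution. For a fixed interaction network in the plane and every $1<p<\infty$, we determine the patterns of coincidence that occur at a unique minimizer as the weights and the positions of the existing facilities vary. Contract each cluster of coinciding facilities and join the existing facilities to one another. For $p\ne2$ a pattern occurs if and only if the resulting graph is 3-connected and rigid in the sense of Laman. For $p=2$ the graph must also stay rigid when any one link is deleted. Every instance with distinct existing facilities has a minimizer whose pattern passes this polynomial-time test. Every pattern that passes it occurs on an open set of data, with a positive definite projected Hessian.

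In higher dimensions we prove the analogous characterization for all $p$ outside a finite set of rational numbers, which depends on the network and the dimension.

**Key Words**
multifacility location problem, coincidence, active set, projected Hessian, combinatorial rigidity

---

**1. Introduction.** We study the solutions of the minisum multifacility location problem with $l_p$ distances, $1<p<\infty$:

Find points $x_v\in\mathbb R^d$, $v\in F$, that minimize

$$f(x)=\sum_{uv\in E}w_{uv}\|x_u-x_v\|_p \tag{P}$$

where

- $F$ is the set of new facilities,
- $T$ is the set of existing facilities, fixed at distinct points $x_t=y_t$,
- $E$ is the set of interacting pairs, called links, and
- $w_{uv}>0$ is the weight of the link $uv$.

The objective is not differentiable where a link has length zero. The methods of Calamai and Conn [3] and Overton [16] therefore try to identify the set $M_0(x^*)$ of links that vanish at the solution, and take Newton steps on the corresponding manifold. Their fast convergence rests on a positive definite projected Hessian. In linear programming one knows in advance which active sets need to be considered, namely the bases. We ask for the corresponding family for (P).

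Earlier work on coincidence treats given data. Dax [6] and Plastria [18] give optimality conditions at a point where facilities coincide. Lefebvre, Michelot and Plastria [13] and Fliege [7] give conditions on the weights that force coincidence. Uteshev and Semenova [20] treat particular networks analytically. Nabutovsky and Parsch [15] report that minimizing the length of a graph numerically tends to collapse it. We know of no earlier description of the active sets that a given network permits.

In this paper we give such a description. In the plane it is complete, and it is the same for every $p$ except $p=2$. For example, link three new facilities in a triangle, and link each to an existing facility of its own. When $p=2$, some link vanishes at the minimizer for almost all data. For every other $p$ there is an open set of data on which none does. In higher dimensions our description covers every irrational $p$ and, for each network, all but finitely many rational $p$. For $p\neq2$ our constructions choose the positions of the existing facilities as well as the weights.

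The tools come from rigidity theory. The null vectors of the projected Hessian are the parallel redrawings studied by Whiteley [21]. Spring placements, and their limits as some springs become stiff, are used as in Linial, Lovász and Wigderson [14]. The existence statement for $p=2$ follows from theorems of Jackson and Jordán [10] and of Gortler, Healy and Thurston [8], by an argument due in essence to Connelly, Gortler and Theran [4,5]. The primitive networks of §5 generalize the Assur graphs of Servatius, Shai and Whiteley [19].

Most of the work concerns $p\ne2$. In §5 we show that the singularity forced by the Euclidean norm is described by polynomials that vanish only to first order. In §6 we show that any other exponent moves the solution off all of their zero sets at once. Higher dimensions are treated in §7 by a transcendence theorem of Ax [1].

**2. Problem Formulation and Main Results.** A *network* $H$ is a simple graph on $V=F\cup T$. The vertices of $F$ are *free* and those of $T$ are *terminals*. No link joins two terminals, and every free vertex has a path to a terminal. Terminals without links change nothing, so we assume $|T|\ge3$ and add more when convenient.

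Let $G$ be $H$ together with all edges between terminals, and let $N(A)$ be the set of neighbors of $A$ in $G$ outside $A$. We call $H$ *3-anchored* if $|N(A)|\ge3$ for every nonempty $A\subseteq F$. Equivalently, $G$ stays connected when any two vertices are deleted.

When vertex sets are contracted, a set containing a terminal becomes a terminal. Parallel links are merged, and loops and links between terminals are dropped. A set $S\subseteq E$ is *closed* if no component of $(V,S)$ contains two terminals and $S$ contains every link with both ends in one component. The components are called *clusters*, and $H_S$ is the network obtained by contracting them. The active set $M_0(x)=\{uv\in E: x_u=x_v\}$ is always closed.

A *placement* is a map $x:V\to\mathbb R^d$. For $e=uv$, oriented arbitrarily, put $\Delta_ex=x_u-x_v$. A *redrawing* of a graph at $x$ is a map $z$ with $\Delta_ez\wedge\Delta_ex=0$ on every edge. It is *trivial* on a vertex set if $z=\lambda x+a$ there, for a scalar $\lambda$ and a vector $a$. The graph is *rigid at $x$* if all its redrawings are trivial.

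A *flex* of the network $H$ is a redrawing that vanishes on $T$. The flexes form the kernel of a matrix $R(x)$ whose entries are linear in $x$. The network is *rigid at $x$* if this kernel is zero. This property is preserved by invertible linear maps of $\mathbb R^d$, and if it holds at one placement then it holds at generic placements. The word *rigid* alone refers to generic placements. Thus the network $H$ is rigid exactly when the graph $G$ is. A link $e$ of a rigid network is *critical* if $H-e$ is not rigid.

Rigidity is a combinatorial property. By [21], $G$ is rigid in $\mathbb R^d$ if and only if, from $d-1$ copies of each edge, one can select $d|V|-d-1$ edges so that every vertex set $Y$ with $|Y|\ge2$ spans at most $d|Y|-d-1$ of them. For $d=2$ this is Laman's condition [11]. It can be tested in polynomial time [12].

We call a set $S\subseteq E$

- *$d$-admissible* if it is closed and $H_S$ is 3-anchored and rigid in $\mathbb R^d$;
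- *redundantly admissible* if it is 2-admissible and $H_S$ has no critical link;
- *stable* if, for all $(w,y)$ in some nonempty open set, (P) has a unique minimizer, its active set is $S$, and its projected Hessian is positive definite.

Here the projected Hessian is the Hessian of $f$ restricted to $\{x:\Delta_ex=0,\ e\in S\}$.

**Theorem 2.1.** *Let $d\ge2$ and $1<p<\infty$, and fix distinct points $y_t$. Then*

(1) *for all positive weights, (P) has a minimizer whose active set is $d$-admissible, and redundantly admissible if $d=p=2$, and*

(2) *for almost all weights the minimizer is unique.*

**Theorem 2.2.** *Let $d=2$ and $1<p<\infty$.*

(1) *If $p\ne2$, a set of links is stable if and only if it is 2-admissible.*

(2) *If $p=2$, a set of links is stable if and only if it is redundantly admissible. In this case suitable weights exist for every $y$ outside a proper algebraic set.*

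**Theorem 2.3.** *Fix a network and $d\ge2$. For every $p\in(1,\infty)$ outside a finite set of rational numbers, a set of links is stable if and only if it is $d$-admissible.*

In these cases, if $(w,y)$ is drawn from a positive density, the sets described are exactly the active sets that occur with positive probability.

**3. Necessary Conditions and Stability.** We first prove Theorem 2.1, which also gives the "only if" parts of the other two theorems.

**Proof of Theorem 2.1.** Minimizers exist because $f$ is coercive. Let $S$ be maximal among their active sets.

*Part 1 [$H_S$ is rigid at every minimizer $x$ with active set $S$.]*

Suppose that $z\ne0$ is a flex, and write $\Delta_ez=\lambda_e\Delta_ex$ on the links of $H_S$. Some $\lambda_e$ is nonzero. On the interval where all $1+t\lambda_e\ge0$, the function $f(x+tz)$ is affine. It has a minimum at the interior point $t=0$, so it is constant. At an endpoint of the interval another link vanishes, contrary to maximality.

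*Part 2 [$H_S$ is 3-anchored.]*

Suppose that a nonempty set $A$ of free clusters has at most two neighbors, and take a line through their positions. By the Hahn–Banach theorem there is an affine projection onto this line that increases no distance. Applying it to the clusters in $A$ gives another minimizer, whose active set is $S$ by maximality. Moving one cluster of $A$ along the line is now a flex, contrary to Part 1.

*Part 3 [The case $d=p=2$.]*

Stationarity on the manifold gives numbers $c_e>0$ with $\sum_vc_{uv}(x_u-x_v)=0$ at every free cluster $u$. Hence $\sum_ec_e\,\Delta_ez\wedge\Delta_ex=0$ for all $z$ vanishing on $T$. Each row of $R(x)$ is therefore a combination of the others, and no link is critical.

*Part 4 [Uniqueness.]*

The optimal value is concave in $w$, and so differentiable almost everywhere. The vector of link lengths of any minimizer is a supergradient. At a point of differentiability, two minimizers and their midpoint therefore have the same link lengths. By strict convexity of the norm they have the same link vectors, and so they are equal. ▪

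A placement is *balanced* if there are positive weights with $\sum_vw_{uv}\nabla\|x_u-x_v\|_p=0$ at every free vertex $u$. The following lemma reduces stability to finding one such placement.

**Lemma 3.1.** *If we assume that*

(1) *$S$ is closed,*

(2) *$H_S$ is rigid at a balanced placement $x$ with distinct points, and*

(3) *either $p=2$ or no link vector of $H_S$ has a zero coordinate,*

*then $S$ is stable.*

**Proof.** Divide the weight of each link of $H_S$ among the links it represents, and give the dropped links between clusters any positive weights. Give each link of $S$ a weight larger than the total weight outside $S$.

By (3) the norm is smooth near each link vector $\Delta_ex$ of $H_S$, and the kernel of its Hessian is spanned by $\Delta_ex$. The kernel of the projected Hessian is therefore the space of flexes, which is zero. By the implicit function theorem, all nearby data have a stationary point $x^*$ on the manifold, with distinct clusters and a positive definite projected Hessian.

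At $x^*$ the forces $w_e\nabla\|\Delta_ex^*\|_p$ of the links outside $S$ sum to zero on each free cluster. They can therefore be cancelled at every free vertex by vectors $g_e$ on a spanning forest of $S$, as in [3, §9]. Put $g_e=0$ on the rest of $S$. In the dual norm, $\|g_e\|_q$ is at most the total weight outside $S$, so $\|g_e\|_q<w_e$. Convexity gives, for every feasible $x'$,

$$f(x')\ge f(x^*)+\sum_{e\in S}(w_e-\|g_e\|_q)\,\|\Delta_ex'\|_p .$$

Thus $x^*$ is a minimizer and every minimizer lies on the manifold, where $x^*$ is the only one. ▪

**4. Spring Placements.** In §§4–6 we take $d=2$. Turning a redrawing through a right angle then gives an infinitesimal motion of a bar framework, so planar rigidity theory applies.

A set $Y\subseteq V$ with $|Y|\ge2$ is *rigid* if $G[Y]$ is rigid. It is *floating* if it has at most one terminal and *grounded* if it contains $T$. We use the following facts about generic placements.

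**(R1)** A set of links gives independent rows of $R$ if and only if it has at most $2|Y|-3$ links in each floating set $Y$ and at most $2|Y\setminus T|$ links in each grounded set $Y$. This is Laman's theorem applied to $G$.

**(R2)** A rigid graph with at least three vertices is 2-connected. Each connected component of the rigidity matroid forms a rigid subgraph. A set of at least two vertices on which every redrawing is trivial lies in a rigid subgraph. See [9,10].

**(R3)** Suppose that a graph is 3-connected and stays rigid when any edge is deleted. Then it is generically globally rigid [10]. Consequently [8], at a generic placement $x$ there are real edge coefficients whose weighted Laplacian has as its kernel exactly the affine functions of $x$.

For positive coefficients $c$ and terminal positions $y$, the *spring placement* $x(c,y)$ is the unique solution of

$$\sum_vc_{uv}(x_u-x_v)=0\quad(u\in F),\qquad x_t=y_t\quad(t\in T).\tag{4.1}$$

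It minimizes $\sum c_e\|\Delta_ex\|_2^2$ and commutes with affine maps of the plane. We write $L$ for the positive definite $F\times F$ matrix of (4.1).

Let $Z(H)$ be the Zariski closure of the set of spring placements. Since $x(c,y)$ is rational, a polynomial that is nonzero somewhere on $Z(H)$ is nonzero at $x(c,y)$ for generic $(c,y)$. Finitely many conditions of this kind can therefore be met together. Let $k(H)$ be the dimension of the flex space at a generic spring placement.

**Lemma 4.1.** *If $\bar H$ is obtained by contracting disjoint sets that are connected in $G$, then every point of $Z(\bar H)$, read as a placement of $V$, lies in $Z(H)$.*

**Proof.** Take a spring placement of $\bar H$. Divide each coefficient among the links it represents, and put each terminal at the position of its set. Give the links inside the sets the coefficient $s$, and all remaining links the coefficient 1. As $s\to\infty$ the spring placements of $H$ and their energies stay bounded. Every limit is thus constant on each set and minimizes the energy of $\bar H$, so it is the given placement. ▪

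**Lemma 4.2.** *If $H$ is 3-anchored and $e,e'$ are different pairs of vertices, then $\Delta_ex\wedge\Delta_{e'}x\ne0$ at a generic spring placement.*

**Proof.** Take $|T|\ge4$ and choose two pairs of terminals $g,g'$ different from $e,e'$. The simple graph $G+e+e'$ is 3-connected, and hence so is its cycle matroid [17]. For any partition $(A,A')$ of the edges other than $e,e',g,g'$ we therefore have

$$\operatorname{rank}(A+e+e')+\operatorname{rank}(A'+g+g')\ge|V|+1 .$$

By the matroid intersection theorem there is a set $\Phi$ of $|V|-3$ such edges for which $\Phi+e+e'$ and $\Phi+g+g'$ are both spanning trees. Each of the three components of $\Phi$ contains a terminal. Contract them and place them at the corners of a triangle. Then $e$ and $e'$ become different sides of the triangle, and Lemma 4.1 applies. ▪

The next lemma is in essence contained in [4,5].

**Lemma 4.3.** *If $H$ is 3-anchored and rigid and has no critical link, then $k(H)=0$.*

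**Proof.** Take $|T|\ge4$, so that (R3) applies to $G$. Let $\Omega$ be the resulting Laplacian and let $T_0$ consist of three terminals. Suppose that $h$ vanishes on $T_0$ and $\Omega h$ vanishes off $T_0$. Since $\Omega h$ is orthogonal to the affine functions, it is zero. Then $h$ is affine, and so $h=0$. The principal submatrix of $\Omega$ on $V\setminus T_0$ is therefore nonsingular.

Consider the system (4.1) for the graph $G$ with only $T_0$ fixed, allowing real coefficients. The coefficient vectors for which it is nonsingular and $H$ is rigid at its solution form a Zariski open set. We have just shown that this set is nonempty, so it contains a positive vector. The corresponding solution is a spring placement of $H$. ▪

**Lemma 4.4.** *Suppose that $G[B]$ is rigid at some point of $Z(H)$. Then the map that sends $(c,y)$ to $x|_B$, together with the coefficients of the links not inside $B$, has an image with nonempty interior. In particular, if $k(H)=0$ then $Z(H)$ contains all placements.*

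**Proof.** Take a spring placement at which $G[B]$ is rigid, and vary only $y$ and the coefficients inside $B$. It suffices to show that a covector $\beta$ on $B$ that annihilates all the resulting variations of $x|_B$ is zero.

These variations include the infinitesimal isometries. By rigidity, there are numbers $\gamma_{uv}$ on the edges of $G[B]$ with $\beta_u=\sum_v\gamma_{uv}(x_u-x_v)$. Varying $c$ by $\gamma$ on the links gives $\delta x_F=-L^{-1}\beta_F$. Hence $\beta_F^TL^{-1}\beta_F=0$, and $\beta_F=0$. Varying $y$ now gives $\beta=0$. For the last statement take $B=V$. ▪

**5. Degeneracy of Spring Placements.** If $H$ has a critical link, the argument of §3, Part 3, shows that $H$ is rigid at no spring placement. In this section we show that the failure is of first order only. We begin with a condition under which a rigid set stays rigid on $Z(H)$.

**Lemma 5.1.** *If we assume that*

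(1) *$H$ is 3-anchored,*

(2) *$X$ is a floating or grounded rigid set with $|X|\ge3$, and*

(3) *for each link $e$ inside $X$ with $G[X]-e$ not rigid, there is a component $C$ of $G-X$ such that $N(C)$ lies in no rigid subgraph of $G[X]-e$,*

*then $G[X]$ is rigid at some point of $Z(H)$.*

**Proof.** We construct a contraction $\bar H$ that keeps the vertices of $X$ distinct and satisfies the assumptions of Lemma 4.3. Lemmas 4.4 and 4.1 then give a point of $Z(H)$ that is generic on $X$.

*Part 1 [The contraction.]*

Contract each component of $G-X$ without terminals to a vertex, called an *apex*. It has at least three neighbors in $X$.

If $X$ is floating, one further component $C_0$ contains $T\setminus X$. By Menger's theorem there are three disjoint paths from $T$ to $X$, each meeting $X$ only at its end. If $X$ contains a terminal, we take that terminal as one of the paths. Partition $C_0$ into connected sets, one around each nontrivial path, and contract these sets.

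There are now three terminals, forming a triangle $\bar T$. Call the links between $\bar T\setminus X$ and $X\setminus\bar T$ *legs*. There are three cases:

(a) $X$ contains a terminal, and there are two disjoint legs;

(b) $X$ contains no terminal, and there are at least four legs, three of them disjoint;

(c) $X$ contains no terminal, and there are exactly three legs.

In case (c) we contract the legs too, so that $\bar T=N(C_0)$.

*Part 2 [$\bar H$ is 3-anchored.]*

Delete two vertices from $\bar G$. If both lie in $X$, connectivity is inherited from $G$; in case (c) the triangle replaces paths through $C_0$. Otherwise what remains of $X$ is connected, by (R2). Every remaining apex has a neighbor in it, and the remaining terminals are joined to it because one of the three paths survives.

*Part 3 [$\bar H$ is rigid and has no critical link.]*

Take a generic placement. A redrawing of $\bar G$ that vanishes on $X$ vanishes everywhere, so $\bar G$ is rigid.

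In the rigidity matroid, contract the edges inside $X$ and inside $\bar T$. The links at an apex form a uniform matroid of rank 2 on at least three elements. In case (a) the legs form a loopless matroid of rank 1. In case (b) they form the rank 3 matroid of their lines, which is simple. It has no coloop, because deleting a leg leaves at least three legs, two of them disjoint, and their lines are not concurrent.

Each of these matroids is connected and has at least two elements. So each of these families of links lies in one nontrivial component of the rigidity matroid of $\bar G$. None of these links is critical. Moreover, by (R2), each $N(C)$ lies in a rigid subgraph of $\bar G$ that contains no critical link. For $C_0$ we include the triangle $\bar T$ in this subgraph, and in case (c) the triangle suffices.

Suppose that a link $e$ inside $X$ is critical. A nontrivial redrawing of $\bar G-e$ is nontrivial on $X$, so it spans the redrawings of $G[X]-e$ modulo trivial ones. It is trivial on every $N(C)$. By (R2) this contradicts assumption 3. ▪

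In the next lemma we slide along the flexes until facilities coincide, and find that the result is again generic. We use the dimension theory of semialgebraic sets [2].

**Lemma 5.2.** *If $H$ is 3-anchored and $k=k(H)\ge1$, then there is a floating rigid set $X$ such that*

(1) *$k(H/X)=k-1$,*

(2) *$H/X$ is 3-anchored, and no links are merged in forming it, and*

(3) *for no floating set $Y\supsetneq X$ is $G[Y]$ rigid at a point of $Z(H)$.*

**Proof.**

*Part 1 [A dimension count.]*

Let $(c,y)$ be generic, and put $x=x(c,y)$ and $\varphi_e=c_e\Delta_ex$. The polyhedron

$$\Pi(\varphi,y)=\{x':\ x'|_T=y,\ \ \Delta_ex'=\rho_e\varphi_e\text{ with }\rho_e\ge0\text{ for all }e\}$$

has dimension $k$. It is not an affine space, so it has a facet. Let $E_0$ be the set of links with $\rho_e=0$ on that facet.

Let $\nu$ be the dimension of the space of vectors $\rho^0\in\mathbb R^{E_0}$ for which some map $z$ satisfies $\Delta_ez=\rho_e^0\varphi_e$ on $E_0$. This space contains the positive vector $(1/c_e)$, so $\nu\ge1$. There are finitely many possible pairs $(E_0,\nu)$, so one of them occurs on an open set $O$ of data.

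Put $\mu=|E|+2|T|$. The fibers of $(c,y)\mapsto(\varphi,y)$ have dimension at most $k$, so the image of $O$ has dimension at least $\mu-k$. Let $W$ consist of the quadruples $(\varphi,y,x',\rho^0)$ in which $(\varphi,y)$ is in this image, $x'$ is in the relative interior of the facet, and $\rho^0$ is a positive vector as above. Then

$$\dim W\ge(\mu-k)+(k-1)+\nu=\mu+\nu-1 .$$

Map $W$ into $\mathbb R^\mu$ by recording $y$, $\rho^0$, and the numbers $\rho_e$ of $x'$ for $e\notin E_0$. We claim that this map is injective.

Each component of $E_0$ collapses at $x'$, so it has at most one terminal. Summing the force balance over components shows that $x'$ is the spring placement of $H/E_0$ with coefficients $1/\rho_e$. This determines $x'$, and $\varphi$ off $E_0$. The difference $\psi$ of two candidates for $\varphi$ on $E_0$ is then a circulation, and $\rho_e^0\psi_e=\Delta_ez$ for some $z$. Hence $\sum\rho^0_e\|\psi_e\|_2^2=0$, which proves the claim.

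It follows that $\nu=1$ and that the image of $W$ has nonempty interior.

*Part 2 [The conclusions.]*

Since $\nu=1$, the graph $E_0$ is connected and rigid at $x$. Its vertex set $X$ is thus a floating rigid set. The links outside $E_0$ have the same directions at $x'$ as at $x$. So the flexes of $H/X$ at $x'$ are the flexes of $H$ at $x$ that are constant on $X$, and they form a space of dimension $k-1$. The data of $x'$ fill an open set, which gives (1).

By Lemma 4.2 no two links are parallel, so none are merged. If a set of free vertices of $H/X$ had at most two neighbors, then by (4.1) all its links would lie on one line at $x'$. These are at least two links of $H$, which is impossible. This gives (2).

If $Y$ violates (3), then $G[Y]$ is rigid at the generic spring placement $x$. So $x'=\lambda x+a$ on $Y$, and $\lambda=0$ because $X$ collapses. Every link inside $Y$ then belongs to $E_0$, so $Y\subseteq X$, a contradiction. ▪

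Call a rigid network *primitive* if every grounded rigid set other than $T$ contains both ends of every critical link.

**Lemma 5.3.** *If $H$ is 3-anchored and primitive, then $k(H)\le1$.*

**Proof.** Assume $k(H)\ge1$ and take $X$ from Lemma 5.2.

*Part 1 [$X$ is a maximal floating rigid set.]*

By Lemma 5.2(3), it suffices to verify assumption 3 of Lemma 5.1 for every floating rigid set $Y$ with $|Y|\ge3$. Suppose that it fails for a link $e$, and take a generic placement.

A nontrivial redrawing of $G[Y]-e$ then has the form $\lambda_Cx+a_C$ on each $N(C)$. Extend it to $C$ by the same formula, and subtract the formula of the component $C_0$ that contains $T\setminus Y$. The result is a nonzero flex of $H-e$ that vanishes on $T\cup N(C_0)$.

Thus $e$ is critical, and this flex spans the flexes of $H-e$. By (R2), $T\cup N(C_0)$ lies in a rigid subgraph of $G-e$. This subgraph contains a free vertex, because $N(C_0)\subseteq Y$ has at least three elements. By primitivity it contains both ends of $e$. But then $e$ is not critical, a contradiction.

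*Part 2 [$H/X$ is rigid and has no critical link.]*

Let $e$ be a link not inside $X$. Choose an independent set $I$ of $2|F|$ links, of which $2|X|-3$ lie inside $X$. If $e$ is not critical in $H$, choose $I$ to avoid $e$.

Consider the sets $Y\supseteq X\cup T$ that span exactly $2|Y\setminus T|$ links of $I$. They include $V$, and by (R1) and supermodularity they are closed under intersection. The smallest of them, $Y_0$, is a grounded rigid set other than $T$. If $e$ is critical, then it belongs to $I$ and lies inside $Y_0$, and we put $e'=e$. Otherwise let $e'$ be any link of $I$ inside $Y_0$ but not inside $X$. One exists because $2|Y_0\setminus T|>2|X|-3$.

Delete from $I$ the link $e'$ and the links inside $X$. The remaining set $J$ avoids $e$. It has $2(|F|-|X|+1)$ links, which is twice the number of free vertices of $H/X$. We check (R1) for $J$ in $H/X$.

- Sets that avoid the contracted vertex inherit their bounds.
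- A floating set $Y\supsetneq X$ spans at most $2|Y|-4$ links of $I$, by Part 1. So it spans at most $2(|Y|-|X|+1)-3$ links of $J$.
- A grounded set $Y\supseteq X$ spans at most $2|Y\setminus T|-1$ links of $I-e'$. So it spans at most $2(|Y\setminus T|-|X|+1)$ links of $J$.

These are the required bounds, so $H/X-e$ is rigid. Lemma 4.3 now gives $k(H)-1=k(H/X)=0$. ▪

The following theorem is the main step. We write $\nabla_F$ for the gradient with respect to the positions of the free vertices.

**Theorem 5.4.** *If $H$ is 3-anchored and rigid, then there are finitely many polynomials $P_i$ in the placement such that*

(1) *$H$ is rigid at every placement where all the $P_i$ are nonzero, and*

(2) *for each $i$, $(P_i,\nabla_FP_i)\ne0$ at some point of $Z(H)$.*

**Proof.** We use induction on $|F|$. If there is no critical link, Lemma 4.3 provides a maximal minor of $R$ that suffices. Otherwise choose $U\subseteq F$ minimal such that $V\setminus U$ is rigid and $U$ contains an end of a critical link. The set $F$ has both properties.

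*Part 1 [The network on $U$.]*

Let $H_U$ have free vertices $U$, terminals $N(U)$, and the links that meet $U$. It is 3-anchored and rigid. Since $V\setminus U$ is rigid, its critical links are those of $H$ that meet $U$. Minimality shows that $H_U$ is primitive.

The set $U$ is connected, since otherwise one of its components would be a smaller choice. Also $|U|\ge2$, because a single vertex with at least three links to a rigid set has no critical link.

*Part 2 [A rigid set containing $N(U)$.]*

Let $B$ be minimal among the floating or grounded rigid sets with $N(U)\subseteq B\subseteq V\setminus U$. Then $U$ is a component of $G-B$. Let $e$ be a link with $G[B]-e$ not rigid. If $N(U)$ lay in a rigid subgraph of $G[B]-e$, the vertex set of a maximal such subgraph would be a smaller choice of $B$.

Lemma 5.1 therefore applies to $B$. We obtain a minor $P_B$, of order $2|B|-3$, that is nonzero somewhere on $Z(H)$ and whose nonvanishing makes $G[B]$ rigid.

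*Part 3 [A polynomial for $H_U$.]*

By Lemma 4.4, the coefficients of $H_U$ and the positions of $N(U)$ jointly fill an open set. By Lemma 5.3 there is thus a spring placement $x^0=x(c,y)$ of $H$ at which the flexes of $H_U$ have dimension at most one. If the dimension is zero, let $P_U$ be a maximal minor of the matrix $R_U$ of $H_U$ that is nonzero at $x^0$.

Otherwise let $z$ span the flexes. Choose $2|U|-1$ rows of $R_U(x)$ that are independent at $x^0$, append the row $c^TR_U(x)$ with $c$ held fixed, and let $P_U(x)$ be the determinant. The last row vanishes at $x^0$. So the derivative of $P_U$ at $x^0$ in a direction $h$ is a fixed nonzero multiple of

$$\sum_ec_e\,\Delta_ez\wedge\Delta_eh .$$

Let $h$ be $z$ turned through a right angle. The sum becomes $\pm\sum c_e\|\Delta_ez\|_2^2\ne0$, so $P_U$ satisfies (2).

*Part 4 [The induction.]*

The network $H/U$ consists of the rigid set $V\setminus U$ and a vertex $u^*$ with at least three links, so it is rigid. It is also 3-anchored. Indeed, a separating pair without $u^*$ would separate $G$, and one with $u^*$ would give a cut vertex of $G[V\setminus U]$, contrary to (R2).

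By induction $H/U$ has suitable polynomials. Fix $u\in U$ and substitute $x_u$ for $x_{u^*}$ in them. By Lemma 4.1 they then satisfy (2) for $H$.

Suppose that these polynomials, $P_B$ and $P_U$ are all nonzero at $x$, and let $z$ be a flex of $H$. On $B$ we have $z=\lambda x+a$. Keeping $z$ on $V\setminus U$ and assigning $\lambda x_u+a$ to $u^*$ gives a flex of $H/U$, with $u^*$ placed at $x_u$. Hence $z$ vanishes on $V\setminus U$. It is then a flex of $H_U$, and so $z=0$. ▪

**6. The Planar Problem.** We now prove the "if" parts of Theorem 2.2. Write $H$ for $H_S$.

*Case 1: $p=2$.* By Lemmas 4.2 and 4.3, a generic spring placement has distinct points and $H$ is rigid at it. It is balanced by the weights $c_e\|\Delta_ex\|_2$, so Lemma 3.1 applies. The excluded data are the zeros of a nonzero polynomial in $(c,y)$. For $y$ outside a proper algebraic set, this polynomial is nonzero at some positive $c$.

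*Case 2: $p\ne2$.* We compress the placement toward a line. The balance equations then become a small perturbation of (4.1).

*Part 1 [The norm near one direction.]*

Put $\alpha=p-1$ and define the linear maps

$$A(\xi,\eta)=(\xi-\eta,\ \xi+\eta),\qquad A'(\xi,\eta)=(\xi-\alpha\eta,\ \xi+\alpha\eta).$$

For $\sigma=\eta/\xi$ with $|\sigma|<1$, direct calculation shows that

$$\text{the gradient of the norm at }A(\xi,\eta)\text{ is a positive multiple of }A'(\xi,\ \xi\gamma(\sigma)),\tag{6.1}$$

where $\gamma(\sigma)=\alpha^{-1}\tanh(\alpha\operatorname{artanh}\sigma)$. We have

$$\gamma(\sigma)=\sigma+\kappa\sigma^3+o(\sigma^3),\qquad\kappa\ne0,\tag{6.2}$$

with $\kappa=(1-\alpha^2)/3=p(2-p)/3$.

*Part 2 [A family of balanced placements.]*

Take the polynomials $P_i$ of Theorem 5.4 and a generic spring placement $x^0=x(c,y)$. Write $x^0=(a,b)$ in coordinates, and put $a_e=\Delta_ea$ and $b_e=\Delta_eb$. By Lemma 4.2 the points are distinct, all $b_e\ne0$, and the ratios $a_e/b_e$ are distinct. Also $(P_i,\nabla_FP_i)\ne0$ at $x^0$ for every $i$.

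Fix a real $t$ with all $a_e+tb_e\ne0$, and put $\xi=a+tb$. We seek $\eta$, equal to $b$ on $T$, with

$$\sum_vc_{uv}(\xi_u-\xi_v)\,\frac1\varepsilon\,\gamma\!\left(\varepsilon\,\frac{\eta_u-\eta_v}{\xi_u-\xi_v}\right)=0\qquad(u\in F).\tag{6.3}$$

At $\varepsilon=0$ this is a linear system with matrix $L$ and solution $b$. The implicit function theorem and (6.2) give a solution $\eta=b+\varepsilon^2\eta'+o(\varepsilon^2)$, where $\eta'=0$ on $T$ and

$$(L\eta')_u=-\kappa\sum_vc_{uv}\frac{(b_u-b_v)^3}{(\xi_u-\xi_v)^2}.\tag{6.4}$$

By (4.1), (6.1) and (6.3), the placement $A(\xi,\varepsilon\eta)$ is balanced for small $\varepsilon\ne0$. No link vector has a zero coordinate. This placement is an invertible linear image of

$$x^\varepsilon=(\xi-t\eta,\ \eta)=x^0+\varepsilon^2(-t\eta',\ \eta')+o(\varepsilon^2).$$

It remains to choose $t$ so that all $P_i(x^\varepsilon)\ne0$.

*Part 3 [The choice of $t$.]*

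If $P_i(x^0)\ne0$ there is nothing to prove. Otherwise write $\nabla_FP_i(x^0)=(L\zeta_1,L\zeta_2)$, where $\zeta_1$ and $\zeta_2$ vanish on $T$ and are not both zero. By (6.4), $P_i(x^\varepsilon)=-\kappa\varepsilon^2h_i(t)+o(\varepsilon^2)$ with

$$h_i(t)=\sum_ec_eb_e^3\,\frac{\Delta_e\zeta_2-t\,\Delta_e\zeta_1}{(a_e+tb_e)^2}.$$

A term that is not identically zero has a pole at $t=-a_e/b_e$, and these points are distinct. If $h_i$ vanished identically, then $\zeta_1$ and $\zeta_2$ would be constant along every link, and hence zero. So $h_i$ has only finitely many zeros.

Choose $t$ to avoid the zeros of all the $h_i$. For small $\varepsilon\ne0$ the points of $x^\varepsilon$ are distinct and $H$ is rigid at $x^\varepsilon$. Lemma 3.1 completes the proof of Theorem 2.2. ▪

**7. Higher Dimensions.** To prove Theorem 2.3 we use the following theorem of Ax [1]. If $z_1,\dots,z_n$ are analytic functions on a ball, and no nontrivial rational combination of them is constant, then

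$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge n+r,\tag{7.1}$$

where $r$ is the generic rank of their Jacobian.

**Proof of Theorem 2.3.** There are finitely many sets $S$, so it suffices to treat one network $H=H_S$ that is 3-anchored and rigid in $\mathbb R^d$. Let $Q$ be the product of a maximal minor of $R$ that is not identically zero and the squared distances between all pairs of vertices. Put $\alpha=p-1$.

*Part 1 [A family of balanced placements.]*

Let $(\xi,\eta_2^0,\dots,\eta_d^0)$ be the coordinates of a spring placement in $\mathbb R^d$. Let its $\mu=|E|+d|T|$ data range over a small ball on which all $\Delta_e\xi\ne0$. Such a ball exists by Lemma 4.2.

For $j=2,\dots,d$ put $s_{ej}=1+\varepsilon\Delta_e\eta_j/\Delta_e\xi$, and solve

$$\sum_vc_{uv}(\xi_u-\xi_v)\,\frac{s_{uv,j}^{\,\alpha}-1}{\alpha\varepsilon}=0\quad(u\in F),\qquad\eta_j=\eta_j^0\ \text{ on }T.\tag{7.2}$$

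At $\varepsilon=0$ this is (4.1). So $\eta_j$ is analytic in the data and in small $\varepsilon$.

Consider the placement $x=(\xi,\ \xi+\varepsilon\eta_2,\ \dots,\ \xi+\varepsilon\eta_d)$. The gradient of the norm at $\Delta_ex$ is a positive multiple of $\Delta_e\xi\,(1,s_{e2}^\alpha,\dots,s_{ed}^\alpha)$. Hence $x$ is balanced, and no link vector has a zero coordinate. For $\varepsilon\ne0$ it is an invertible linear image of $(\xi,\eta)$. By Lemma 3.1 we need only arrange that $Q(\xi,\eta)\ne0$.

*Part 2 [For small $\varepsilon\ne0$, no nontrivial real combination of the functions $\log s_{ej}$ is constant on the ball.]*

As $\varepsilon\to0$, the function $\varepsilon^{-1}\log s_{ej}$ tends to $\Delta_e\eta^0_j/\Delta_e\xi$. Linear independence is an open condition, so it suffices to treat these limits. They are rational, so a relation on the ball holds for all data.

Fix $j$ and set the other $\eta^0_i$ equal to zero. Take $\eta_j^0=b$ and $\xi=a+tb$ for a generic planar spring placement $(a,b)$. A relation then says that $\sum_e\lambda_{ej}b_e/(a_e+tb_e)$ is constant in $t$. The poles are distinct by Lemma 4.2, so all $\lambda_{ej}=0$.

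*Part 3 [Irrational $p$.]*

Fix such an $\varepsilon$ and put $K=(d-1)|E|$. Since $\alpha-1$ is irrational, Part 2 allows us to apply (7.1) to the $2K$ functions $\log s_{ej}$ and $(\alpha-1)\log s_{ej}$. Discarding the $K$ logarithms gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(s,s^{\alpha-1})\ge K+r,$$

where $r$ is the generic rank of the Jacobian of $s$.

Use $c$ and $y=x|_T$ as coordinates on the ball. Some $\mu-r$ of them have differentials that are independent modulo the $ds_{ej}$. The differentials of the $s_{ej}^{\alpha-1}$ lie in the span of the $ds_{ej}$. These coordinates are therefore algebraically independent over $\mathbb C(s,s^{\alpha-1})$.

Now put $c^1=c$ and $c_e^j=c_es_{ej}^{\alpha-1}$. By (7.2), the $j$th coordinate of $x$ solves the scalar system (4.1) with coefficients $c^j$. So the field $\mathbb C(c^1,\dots,c^d,y)$ contains $x$, $s$ and $s^{\alpha-1}$, and has transcendence degree at least $K+\mu$. It has exactly $K+\mu$ generators, which are therefore algebraically independent.

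Consequently a polynomial in $x$ that vanishes on our family also vanishes when $c^1,\dots,c^d$ and $y$ are chosen independently. The placements so obtained fill an open set. Indeed, the derivative of a scalar spring placement with respect to its coefficients is $-L^{-1}$ times the incidence matrix times the diagonal matrix of link differences, and this is onto when no difference vanishes. Such a polynomial is therefore zero. In particular $Q(\xi,\eta)$ does not vanish identically.

*Part 4 [Rational $p$.]*

Fix one irrational exponent. By Part 3 there are data for which some Taylor coefficient of $Q(\xi,\eta)$ at $\varepsilon=0$ is nonzero. Keep these data and vary $\alpha$. The Taylor coefficients of (7.2) are polynomials in $\alpha$, and its linearization $L$ does not depend on $\alpha$. So that coefficient of $Q$ is a nonzero polynomial in $\alpha$. Only its finitely many roots can be exceptional, and by Part 3 every exception is rational. ▪

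**8. Consequences and Other Norms.** Theorem 2.1 can be applied to $H_S$ at any stage of an active set method. If the current closed set $S$ fails the test, the problem restricted to its manifold has a minimizer with a further coincidence, whatever the data. Theorem 2.2 shows that, in the plane, no test based only on the network and $p$ can exclude more sets.

The test also limits the size of the final Newton system. Suppose that a planar instance has a unique minimizer with $k\ge1$ free clusters. At least $|F|-k$ links vanish, and rigidity requires at least $2k$ others. Hence $k\le|E|-|F|$, and $k\le|E|-|F|-1$ if $p=2$.

For an example, take a ring of $n\ge3$ new facilities, each linked to its own existing facility. This network is 3-anchored, and by (R1) its $2n$ links are independent. So it is rigid and every link is critical. In the plane the empty active set is therefore stable exactly when $p\ne2$.

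The last theorem shows that this behavior singles out the inner product norms.

**Theorem 8.1.** *Replace the norm in (P) by a norm on $\mathbb R^2$ that is $C^4$ away from the origin and whose unit circle has positive curvature. If the unit circle is an ellipse, the stable sets are the redundantly admissible sets. Otherwise they are the 2-admissible sets.*

**Proof.** An ellipse is reduced to $p=2$ by a linear map. For any other such norm, the arguments of §3 use only strict convexity, smoothness and the radial kernel of the Hessian. Case 2 of §6 uses only (6.1) and (6.2), for small $\sigma$, some invertible $A$ and $A'$, and some $\gamma\in C^3$.

The map from the direction of $r$ to the direction of $\nabla\|r\|$ is a $C^3$ diffeomorphism of the projective line. If its Schwarzian derivative vanished identically, the map would be projective, so that $\nabla\|r\|$ would be parallel to $Mr$ for a fixed invertible $M$. The unit circle would then be a periodic orbit of a linear vector field, and hence an ellipse.

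So the Schwarzian derivative is nonzero at some direction. Choose projective coordinates in the source and the target in which the map satisfies $\gamma(0)=\gamma''(0)=0$ and $\gamma'(0)=1$. Then $\gamma'''(0)\ne0$. These coordinates define $A$ and $A'$, and choosing the sign of $A'$ gives (6.1) and (6.2). ▪

Three questions remain open here. We have not described the stable sets for $p=2$ when $d\ge3$. We do not know whether any other rational exponent is exceptional in Theorem 2.3. Finally, for $p\ne2$ our constructions place the existing facilities near a line, and we have not shown that their positions can be prescribed, as they can for $p=2$ in the plane.
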